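# An Approximation Scheme for Multi-Agent Patrolling of Local, Stationary Phenomena on Graphs of Bounded Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mobile sensors that monitor a changing environment must keep returning to the same places without duplicating each other's work. For $M$ agents, Stranders, Munoz de Cote, Rogers and Jennings (2013) guarantee a fraction $1-(1-1/M)^M$ of the best value within a restricted class of policies. Their bound on the running time is exponential in $M$.

We come arbitrarily close to the *unrestricted* optimum, in time polynomial in $M$ and the size of the graph, for every discount factor and for the long-run average. We assume that agents may wait, and that graph distances are within a fixed factor of Euclidean distances in a fixed dimension. The value function must be non-decreasing, subadditive, invariant under time shifts, and local in space and time at a fixed rate.

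When single observations are worth at most 1, our randomised algorithm loses at most $\varepsilon$ per agent and time step in expectation. This is a $(1-\varepsilon)$-approximation if, for example, the agents start at distinct vertices whose values exceed a fixed positive constant. The degree of the polynomial depends on $\varepsilon$ and the fixed parameters. Unless NP = RP, neither spatial locality nor the condition on distances can be dropped.

*Keywords:* Patrolling, Information Gathering, Approximation Schemes, Network Flows, Lamination

## 1. Introduction

A measurement of a flood, a gas leak or a crowd soon goes out of date. Vehicles that track such phenomena therefore need routes that continue indefinitely and complement one another. Stranders et al. (2013) model this task by agents that walk on a graph and maximise discounted observation value.

Their main guarantee (Corollary 1 of that paper) leaves three gaps. Its ratio tends to $1-1/e$ as the team grows. It compares only with policies assembled from the algorithm's own subpatrols. Finally, the accompanying time bound (their Corollary 2) is exponential in the team size. We close all three gaps for stationary, local value functions on graphs whose distances resemble Euclidean ones.

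The main challenge arises when the discount factor $\gamma$ approaches 1. Agents then travel far, collecting value on the way, so solutions for neighbouring regions must agree on the traffic between them. A linear program can give each region a distribution over patterns of movement, with agreement on average. However, sampling one pattern per region can leave too many agents on one side and too few on the other. Correcting this may waste a constant fraction of their time, however large the regions are.

We avoid the waste by using several patterns at once, in thin stripes of space-time. Each interface is tilted so that the patterns on its two sides send agents across it at nearly the same rate.

Our contributions are the following.

- Under Properties 1–4 below, we obtain expected value $\mathrm{OPT}-\varepsilon M$ in polynomial time, for any team size, starting positions and $\gamma\in(0,1]$ (Theorem 1). No extra agents or extra speed are used.
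- The guarantee becomes $(1-\varepsilon)\mathrm{OPT}$ if the agents can reach distinct valuable vertices before discounting becomes severe (Corollary 1).
- Unless NP = RP, no ratio above $1-1/e$ is possible without spatial locality, and no approximation scheme is possible if long detours are allowed (Theorem 2).

The constants are far too large for practical use, so these are results about approximability.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithm, which Section 5 analyses. Section 6 gives the hardness results and Section 7 concludes.

## 2. Related Work

Earlier guarantees differ in the structure they exploit and in what they compare against (Table 1).

| Work | Ratio | Compared with | Time bound in $M$ |
|---|---|---|---|
| Stranders et al. (2013) | $1-(1-1/M)^M$ | restricted policies | exponential |
| Rezazadeh and Kia (2021) | $1/2$ | one planning window | polynomial |
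| Chen et al. (2026) | $1/2$ | finite-horizon optimum | polynomial |
| Zolfimoselo et al. (2026) | at most $1/2$ | finite-horizon optimum | polynomial |
| Corollary 1 below | $1-\varepsilon$ | infinite-horizon optimum | polynomial |

Table 1: Guarantees for teams. The hypotheses differ, and only the last row needs Property 1.

*Algorithms based on submodularity.* For one walk and a general submodular reward, logarithmic ratios are known in quasi-polynomial time (Chekuri and Pál, 2005) and in polynomial time (Belgi and Nutov, 2026). Singh et al. (2009) extend single-walk guarantees to teams by sequential allocation, as do the first four rows of Table 1. Chen et al. treat rewards that add over time, and Zolfimoselo et al. treat rewards with fading memory. Both allow stochastic motion, which we do not. Continuous greedy methods reach $1-1/e$ under a matroid constraint (Calinescu et al., 2011), and this is tight for coverage (Feige, 1998).

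*Algorithms based on locality.* Shifted grids give approximation schemes for static covering problems (Hochbaum and Maass, 1985). They also handle our problem when $\gamma<1$ is fixed, since only a constant horizon then matters. DeWeese and Qu (2024) obtain near-optimal policies for locally interacting agents. Their bounds require a visibility radius that grows as $\gamma\to1$, and they plan jointly for each connected group. We know of no earlier polynomial-time scheme for our setting when both $M$ and $\gamma$ are part of the input.

*Borrowed techniques.* Subpatrols come from Stranders et al., and consistent local distributions from Sherali and Adams (1990). Our choice of scale is an energy argument in the style of Szemerédi (1978). Mixing divergence-free fields in stripes, called *lamination*, is classical in the calculus of variations (Tartar, 1979; Fonseca and Müller, 1999). Gladbach et al. (2024) study large-scale limits of nonlinear flow problems on stationary random graphs. Our contribution is to turn lamination into a rounding method for indivisible agents, with rewards that vary arbitrarily from place to place.

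## 3. Problem Definition

### 3.1. The Environment and the Agents

The layout is a connected undirected graph $G=(V,E)$ with $V\subset\mathbb R^d$. We write $\mathrm d_G$ for graph distance and $|\cdot|$ for the maximum norm.

**Property 1 (Bounded Stretch).** For all $u,v\in V$, we have $\mathrm d_G(u,v)\le|u-v|\le\kappa\,\mathrm d_G(u,v)$.

After a change of units, this holds for rectangular grids. It also holds for rectangular arrays of copies of a connected floor plan in which neighbouring copies are joined.

**Definition 1 (Patrol).** A patrol $P$ gives each of $M$ agents an infinite walk from its prescribed starting vertex. In each step an agent crosses an edge or waits, and agents may share vertices. An agent at $v$ at time $t\ge0$ makes the observation $(v,t)$, which stands for everything sensed from there. The set of observations made before time $t$ is $P_{<t}$.

### 3.2. The Objective

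An oracle gives the value $f(A)$ of any finite set $A$ of observations.

**Property 2 (Subadditivity).** The function $f$ is non-decreasing, with $f(\emptyset)=0$ and $f(A\cup A')\le f(A)+f(A')$. Single observations have value at most 1.

Non-decreasing submodular functions satisfy this after normalisation.

**Property 3 (Stationarity).** Shifting all observations of $A$ by the same time does not change $f(A)$.

**Property 4 (Locality and Temporality).** For each $\rho>0$ there is a known integer $\delta(\rho)\ge1$ such that
$$f(A\cup A')\ge f(A)+f(A')-\rho|A|$$
whenever (a) $A$ and $A'$ are at least $\delta(\rho)$ apart in space, or (b) $A$ ends at least $\delta(\rho)$ steps before $A'$ begins.

This is our version of the two properties of the same names in Stranders et al. We treat time like space, and our slack is per observation and vanishes with distance. Their reward for time since the last visit, capped at $\tau$, satisfies Properties 2–4 after normalisation, with no slack.

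By induction, if sets $A_i$ are pairwise separated as in (a), or successively separated as in (b), then
$$f\Big(\bigcup_iA_i\Big)\ge\sum_i\big(f(A_i)-\rho|A_i|\big).\tag{1}$$

**Definition 2 (Objective).** For $0<\gamma<1$,
$$\mathrm{Val}(P)=(1-\gamma)\sum_{t\ge0}\gamma^t\big(f(P_{<t+1})-f(P_{<t})\big)=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}f(P_{<t}).\tag{2}$$
For $\gamma=1$, $\mathrm{Val}(P)=\liminf_t f(P_{<t})/t$. The supremum over all patrols is $\mathrm{OPT}$.

For $\gamma<1$, this is the objective of Stranders et al. multiplied by $1-\gamma$.

## 4. The Patrolling Algorithm

Fix $\varepsilon\le1/100$ and let $\delta=\delta(\varepsilon)$. A *constant* may depend on $d,\kappa,\delta(\cdot)$ and $\varepsilon$. The factors hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend on $d$ alone. All cubes are half-open.

After some reductions, the algorithm applies four operations: Relax, Classify, Fill and Repair. We describe them here and defer all proofs to Section 5.

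### 4.1. From Patrols to Flows

*Horizon.* In the *deadline problem*, we are given the distribution of a deadline $\theta\in\{1,\dots,T\}$ and maximise $\mathbb E f(P_{<\theta})$. Let $T_1=\lceil(|V|+\delta)/\varepsilon\rceil$.

- If $(1-\gamma)T_1\ge\varepsilon$, take $T=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ and $\Pr(\theta>t)=\gamma^t$ for $t<T$. Solve this problem with $\varepsilon/(1+\ln(1/\varepsilon))$ in place of $\varepsilon$. The agents wait afterwards.
- Otherwise take $\theta=T=T_1$. Repeat the solution with period $T+|V|+\delta$, returning the agents to their starts in between.

*Region.* To solve the deadline problem, lay a grid of side $\lceil(\kappa T+\delta)/\varepsilon\rceil$ with a uniformly random integer offset. Agents starting within $\kappa T+\delta$ of a face stay idle. The others are grouped by cube, and each group is treated separately, with $M$ now denoting its size. If $T$ is below a constant $T_0$, there are only constantly many walks, and we solve the group by enumeration.

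*Rounds.* Otherwise let
$$B=\lceil\delta/\varepsilon\rceil,\qquad \beta=\lceil(\kappa B+\delta)/\varepsilon\rceil,\qquad R=\lfloor T/(B+\delta)\rfloor .$$
A *subpatrol* is a walk $a=(v_0,\dots,v_B)$ in the group's cube, with observations $(v_j,j)$ for $j<B$. Performing it *in round* $r\in\{0,\dots,R-1\}$ means starting it at time $r(B+\delta)$.

Divide space into *blocks* of side $\beta$, again with a random integer offset. By Property 1, at most a constant number $c_0$ of subpatrols start in a block. A subpatrol is *interior* if it starts at least $\kappa B+\delta$ from the faces of its block.

For a set $X$ of subpatrols, let $g_b(X)$ be $1/B$ times the value of the observations of its interior members starting in block $b$. Put $g=\sum_b g_b$. The *score* of sets $X_0,\dots,X_{R-1}$ is
$$\sum_r\pi_r\,g(X_r),\qquad \pi_r=\Pr\big(\theta\ge(r+1)(B+\delta)\big).$$
A *plan* gives each agent $R$ consecutive subpatrols from its start, and is scored by the sets used in each round. If $M$ is below a constant $M_0$, dynamic programming over joint positions finds a plan of maximum score, which we perform. So assume $M\ge M_0$.

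*Flows.* Rescale space so that the blocks are the unit lattice cubes. A subpatrol $a$ in round $r$ is an *arc* $e$, from the node $e^-=(v_0,r)$ to the node $e^+=(v_B,r+1)$. Thus $|e^+-e^-|=1$ in $\mathbb R^{d+1}$. An arc belongs to a region if $e^-$ does.

A *flow* is any real vector indexed by arcs; it need not be conserved. Multiplying a flow by a function $\psi$ multiplies entry $e$ by $\psi(e^-)$. A *fractional plan* is a non-negative flow with one unit of supply per agent at its starting node, conserved at times $1,\dots,R-1$.

A flow $F\ge0$ is scored by the sets $X_r=\{a:F(a,r)\ge1\}$. Its value on the unit cube $b\times[r,r+1)$ is $g_b(X_r)$, and $\mathrm{val}(F)$ is the sum of these values. Subadditivity gives
$$g_b(X_r)\le\min\Big\{c_0,\ \sum_{a\text{ in }b}F(a,r)\,g(\{a\})\Big\},\qquad g(\{a\})\le1.\tag{3}$$

### 4.2. Relax: Compute Local Distributions

Let $\sigma=\varepsilon/\beta$ and $\Lambda=\lceil\sigma R\rceil$. The constant $L$ is specified below.

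**Definition 3 (Pattern).** A pattern on a space-time cube $Q$ is a flow on its arcs with entries in $\{0,\dots,M\}$, conserved at every node more than distance 1 from the complement of $Q$.

We solve a linear program whose variables are:

- a fractional plan $Y$, with part $Y_r$ in round $r$;
- numbers $z(b,r)$, with sums $z_r=\sum_bz(b,r)$;
- a distribution over patterns for every lattice cube of side at most $L$ that contains an arc and has time range within $[0,R)$.

Each distribution must have mean flow $Y$ on its cube, and mean value $z(b,r)$ on each of its unit cubes. We also require
$$\|Y_{r+1}-Y_r\|_1\le2M/\Lambda,\qquad|z_{r+1}-z_r|\le M/\Lambda .$$
The objective is to maximise $\sum_r\pi_rz_r$.

Cut time into *epochs* of $\ell$ rounds, where $\ell\in[\sigma^2R/2,\sigma^2R]$ is a multiple of $L$. We construct a flow $F$ on each epoch separately, and put $F=Y$ on any leftover rounds.

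Consider one epoch, with times relabelled as $[0,\ell)$. Let $y=Y_0$, and let $\bar y$ be the flow equal to $y$ in every round. Throughout the epoch,
$$\|Y_r-y\|_1\le2\sigma M,\qquad|z_r-z_0|\le\sigma M.\tag{4}$$
For a spatial region $C$, let $y(C)$ be the $y$-mass of the subpatrols starting there.

### 4.3. Classify: Choose a Scale and Label the Cells

Section 4.6 associates with each threshold $\eta$ the constants $K=c_0/(\sigma\eta)$, $\zeta$, $k$ and $J$, where $k$ is a power of two. Write $L(\eta)=k^J$, and define
$$\eta_1=\sigma,\qquad\eta_{i+1}=\sigma\eta_i/L(\eta_i)^d,\qquad L=\max_{i\le\lceil1/\sigma\rceil}L(\eta_i).$$
For some $i\le\lceil1/\sigma\rceil$, the blocks with $\eta_{i+1}\le y(b)<\eta_i$ carry mass at most $\sigma M$. Fix $\eta=\eta_i$. A block is *heavy* if $y(b)\ge\eta$, and *light* otherwise.

A *grid choice* consists of a spatial lattice grid of side $k^J$, a scale $S=k^j$ with $1\le j\le J$, and a multiple $t_0$ of $S$ in $[0,k^J)$. A grid cube times $[0,k^J)$ is a *top cube*. Subdivide the grid into *cells* of side $S$. For a cell $C$ with $y(C)>0$, we use the following notation.

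- $Q=C\times[t_0,t_0+S)$.
- $W_C$ is the restriction to $Q$ of a random pattern of its top cube. Its mean is $Y_C=Y|_Q$.
- $\nu$ is the product of Lebesgue measure in time with the spatial measure that puts mass $y(a)$ at the start of each $a$. Its mass on $Q$ is $m=S\,y(C)$.
- The *rim* of $Q$ is the union of its unit cubes that come within $2\sigma^2S$ of its complement.
- $\chi$ is a smooth function with values in $[0,1]$, equal to 0 within $\sigma^2S$ of the complement of $Q$ and to 1 on $Q$ off the rim. Its derivatives of order $n\le3$ are $O((\sigma^2S)^{-n})$.

For a flow $W$, let $\Phi_W(q)=\sum_{e\text{ in }q}W(e)(e^+-e^-)$. Its *velocity* on $Q$ is $\mathbf v=\Phi_W(Q)/m\in\mathbb R^{d+1}$.

**Definition 4 (Regular Flow).** A flow $W\ge0$ on $Q$ is *overloaded* if $\|W\|_1>Km$. If it is not overloaded, it is *regular* when
$$\sum_q|\Phi_W(q)-\nu(q)\mathbf v|\le\frac{\zeta m}{2(d+1)},$$
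and *irregular* otherwise. The sum is over the partition of $Q$ into cubes of side $S/k$.

Among the constantly many grid choices, take one that minimises
$$\mathcal E=\frac K\sigma\sum_Cy(C)\big(\Pr[W_C\text{ irregular}]+\mathbf 1[Y_C\text{ irregular}]\big)+\frac1{\sigma^2S}\sum_C\nu(\text{rim}).$$

A cell is *dense* if it meets the following four conditions, and *sparse* otherwise.

- (D1) It has a heavy block $b$ such that $b\times[t_0,t_0+S)$ is not contained in the rim.
- (D2) $\nu(\text{rim})\le\sigma m$.
- (D3) $Y_C$ is regular.
- (D4) $y(C)\le c_0S^d/\sigma$.

In a dense cell, let $W'_C=W_C$ when $W_C$ is regular, and $W'_C=0$ otherwise. The cell is *moving* if $Y_C$, or some outcome of $W'_C$, has a velocity $\mathbf v^*$ with a spatial coordinate of magnitude at least $\sigma^3$. Otherwise it is *still*.

### 4.4. Fill: Round Each Kind of Cell

In a dense cell we construct a flow $\widetilde W\ge0$ on $Q$ and set
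$$F_C=Y_C+\chi\big(\widetilde W-\mathbb EW'_C\big)\ \ge\ \chi\widetilde W.\tag{5}$$
We copy $F_C$ into each of the $\ell/S$ time slabs of the epoch.

*Still cells.* Here $\widetilde W$ is a sample of $W'_C$, drawn independently for each cell.

*Moving cells.* By Carathéodory's theorem, there are $N\le d+3$ outcomes $W_1,\dots,W_N$ of $W'_C$, and probabilities $p_i>0$, that reproduce its mean velocity and its mean value off the rim. Define
$$\hat p_i=\frac{p_i}{\sum_{n\ge i}p_n},\qquad\overline W_i=\frac{\sum_{n\ge i}p_nW_n}{\sum_{n\ge i}p_n},\qquad D_i=\tfrac12\big(W_i-\overline W_{i+1}\big)\quad(i<N).$$
Let $\mathbf v_i$ be the velocity of $D_i$, and let $\mathbf e$ be the unit vector in the time direction. Choose $\mathbf u_i\in\{\mathbf e,\mathbf v^*\}$ and $\xi_i\in\mathbb R^{d+1}$ with
$$\xi_i\cdot\mathbf v_i=0,\qquad\xi_i\cdot\mathbf u_i=1,\qquad|\xi_i|=O(K/\sigma^3).\tag{6}$$

Let $\hat h_i$ be the 1-periodic indicator of $[0,\hat p_i]$, convolved with a smooth probability density supported on $[0,\sigma/K]$. With independent uniform phases $s_i\in[0,1)$ and large constants $\lambda_i$, define the stripes
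$$h_i(x)=\hat h_i(\lambda_i\,\xi_i\cdot x/S+s_i)\quad(i<N),\qquad h_N=1.$$
Finally, put $\Pi_i=\prod_{n<i}(1-h_n)$ and $\widetilde W=\sum_i\Pi_ih_iW_i$.

*Sparse cells.* Let $y'$ be $y$ with the still cells deleted, and let $w=\sigma\ell$. Compute a cheapest transport from the end points of $y'$ to its starting points, in the metric $\min\{|u-v|,2w\}$.

Run $M$ independent *walkers*, each active with probability $\|y'\|_1/M$. An active walker draws its first subpatrol in proportion to $y'$. After each round it *jumps* according to the transport. It then draws a subpatrol from its new vertex, again in proportion to $y'$. The walkers' total flow $F^\circ$ has mean $y'$ in every round. On sparse cells we set $F=F^\circ$.

### 4.5. Repair: Turn the Flow into Walks

Add a jump from every node to every other node, at a cost equal to their distance. Join all nodes at time $R$ to a sink. Compute an integral minimum-cost flow from the agents' starting nodes to the sink, with lower bound 1 on every arc where $F\ge1$. Only jumps have a cost.

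Decompose this flow into $M$ paths and some cycles, and discard the cycles. Each agent follows its path until time $T$, replacing jumps by shortest walks in $G$. If it reaches a node $(v,r)$ before time $r(B+\delta)$, it waits until then.

### 4.6. Choosing the Constants

For each $\eta$, we choose the following in order:

1. $\lambda_1,\dots,\lambda_{d+2}$, each large enough given its predecessors (Lemma 8).
2. $A$ (Lemma 11), and then $\lambda$ (Lemma 9).
3. $\zeta$, so small that every product $[\psi]\zeta$ in Lemmas 8–10 is at most $\sigma$. The quantities $[\psi]$ are defined before Lemma 7, and are bounded independently of $S$.
4. A power of two $k$ exceeding $4(d+1)K/\zeta$, $2/\sigma^2$, $\lambda$, and the bound that (6) gives for each $(d+1)\lambda_i|\xi_i|K/\sigma$.
5. $J\ge(K^2/(\sigma\zeta))^2$.

These choices determine $L$. Take $T_0$ so that $T\ge T_0$ implies $B+\delta\le\varepsilon T$ and $\sigma^2R/2\ge L$. Finally, take $M_0$ large enough for Lemmas 10 and 11.

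## 5. Theoretical Analysis

### 5.1. The Reductions, the Relaxation and the Repair

**Lemma 1.** *Suppose that, whenever $T\ge T_0$, the subpatrols performed by each group have expected score within $O(\varepsilon MR)$ of its best plan. Then the whole team has expected value at least $\mathrm{OPT}-O(\varepsilon M)$.*

*Proof.* We undo the three reductions in turn.

*Rounds.* Let $n=\lfloor\theta/(B+\delta)\rfloor$, so that $\pi_r=\Pr(n>r)$ and $\theta-Bn\le2\varepsilon T$. Cut an optimal deadline solution into consecutive subpatrols. Each fails to be interior with probability $O(\varepsilon)$. By subadditivity and stationarity, the deadline optimum is at most $B$ times the expected best score, plus $O(\varepsilon MT)$.

Conversely, apply (1) first to rounds and then to blocks. The deadline value of the performed subpatrols is at least $B$ times their score, minus $2\varepsilon MT$. Each group is therefore solved to within $O(\varepsilon MT)$.

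*Region.* Each agent is idle with probability $O(\varepsilon)$. By subadditivity, the team optimum exceeds the sum of the group optima by $O(\varepsilon MT)$ in expectation. Different groups remain $\delta$ apart until time $T$, so (1) combines their solutions at a further loss of $\varepsilon MT$.

*Horizon.* In the first case, times from $T$ onwards contribute at most $\gamma^TM\le\varepsilon M$. Also $(1-\gamma)T\le1+\ln(1/\varepsilon)$, so the deadline error contributes $O(\varepsilon M)$.

In the second case, let $f^*\le MT$ be the deadline optimum. Any $T$ consecutive steps of any patrol have value at most $f^*+M|V|$. This is because our agents can reach the initial positions of that window within $|V|$ steps and then copy it. Hence every patrol satisfies
$$f(P_{<t})\le(t/T)f^*+\varepsilon Mt+2MT.$$
By (1), our periodic patrol has $\mathbb Ef(P_{<t})\ge(t/T)f^*-O(\varepsilon Mt)-MT$. Substituting in (2) bounds the loss by $O(\varepsilon M+(1-\gamma)MT)=O(\varepsilon M)$. For $\gamma=1$, divide the bounds for each outcome by $t$ and pass to the limit before taking expectations. □

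**Lemma 2.** *The optimum of the linear program is at least the best score minus $M\Lambda$.*

*Proof.* Delay a best plan by a uniform number of waiting rounds in $\{0,\dots,\Lambda-1\}$, and truncate it to $R$ rounds. Use its mean flow, mean values and induced local distributions. The averages for consecutive rounds differ in only one of their $\Lambda$ terms, so the constraints hold. Since $\pi_r$ is non-increasing and lies in $[0,1]$, each round of delay costs at most $M$. □

To measure how far a flow is from being conserved, define
$$\langle Z,\varphi\rangle=\sum_eZ(e)\big(\varphi(e^+)-\varphi(e^-)\big),\qquad\|Z\|_*=\sup_{\varphi\ 1\text{-Lipschitz}}\langle Z,\varphi\rangle .$$
Let $\|Z\|_{[w]}$ be the same supremum restricted to $|\varphi|\le w$. Both are seminorms bounded by $\|Z\|_1$.

We use Kantorovich–Rubinstein duality. For two measures of equal mass on a finite metric space, the minimum transport cost equals the largest difference between their integrals of a 1-Lipschitz function.

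**Lemma 3.** *Repair performs, in their proper rounds, all but $O(\beta\|F-Y\|_*)$ of the arcs with $F\ge1$.*

*Proof.* Let $\Delta=\|F-Y\|_*$. By duality, jumps of total cost $\Delta$ can be added to $F$ so that its net outflow equals that of $Y$ at every node. The flow problem has integer data, so it has an integral solution of cost at most $\Delta$. Each arc advances time by 1, and only jumps can undo this. Hence the cycles contain at most $\Delta$ arcs.

An agent's *lateness* at $(v,r)$ is the current time minus $r(B+\delta)$, after any waiting. It is a non-negative integer, initially zero. By Property 1, a jump of length $x$ raises it by at most $(\beta+B+\delta)x\le2\beta x$. An arc takes $B$ steps while a round lasts $B+\delta$. So arcs never raise the lateness, and each arc begun late lowers it by at least 1. At most $2\beta\Delta$ arcs are therefore begun late. □

**Lemma 4.** *Let $Z_i$ be independent random flows whose arcs have both ends in a cube of side $\Gamma w$. For some $N_\Gamma$ depending only on $\Gamma$ and $d$,*
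$$\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_*\le4\sum_i\mathbb E\|Z_i\|_{[w]}+N_\Gamma\Big(\sum_i\mathbb E\|Z_i\|_1^2\Big)^{1/2}.$$

*Proof.* Consider the 1-Lipschitz functions on the cube that vanish at its centre. By compactness and scaling, $N_\Gamma$ of them suffice to approximate all of them within $w$. Write $\varphi=\varphi_0+(\varphi-\varphi_0)$ with $\varphi_0$ in this finite set.

The remainder is 2-Lipschitz and bounded by $w$, which gives the first term. For each fixed $\varphi_0$, independence bounds the variance of $\sum_i\langle Z_i,\varphi_0\rangle$ by $\sum_i\mathbb E\|Z_i\|_1^2$. Summing the standard deviations gives the second term. □

### 5.2. The Value Retained by Classification

**Lemma 5.** *The chosen grid has $\mathcal E=O(M)$.*

*Proof.* We average over a uniformly random grid choice. The random offset gives the rim term expectation $O(M)$.

For the other term, fix a top cube and a flow $W\ge0$ on it. For its nested subcubes $q$, let
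$$\mu(q)=\nu(q)+\|W|_q\|_1,\qquad H(q)=\big(\Phi_W(q),\nu(q)\big)/\mu(q),$$
omitting cubes with $\mu(q)=0$. The entries of $H$ lie in $[-1,1]$, and the vector of a cube is the $\mu$-weighted mean of those of its children. Orthogonality of martingale increments gives
$$\sum_{j=1}^J\ \sum_{q\text{ of side }k^{j-1}}\mu(q)\,|H(q)-H(\text{parent of }q)|^2=O(\mu(\text{top})).$$
By Cauchy–Schwarz, the inner sum without the square has average $O(J^{-1/2})\mu(\text{top})$ over $j$.

Suppose $W$ is not overloaded on $Q$, so that $|\mathbf v|\le K$. The linear map $(\mathbf x,s)\mapsto\mathbf x-s\mathbf v$ sends $H(Q)$ to zero, and sends $\mu(q)H(q)$ to $\Phi_W(q)-\nu(q)\mathbf v$. Irregularity therefore forces
$$\sum_{q\text{ child of }Q}\mu(q)|H(q)-H(Q)|=\Omega(\zeta m/K).$$

Now let $W$ be the random pattern of each top cube, or else $Y$. The expected total of $\mu$ is $2Mk^J$, and a given slab is selected with probability $S/k^J$. Since $m=S\,y(C)$, the first term of $\mathcal E$ has expectation $O\big(K^2M/(\sigma\zeta\sqrt J)\big)=O(M)$. □

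Let $u(b)=\sum_{a\text{ in }b}y(a)g(\{a\})$, and let $\mathrm{val}^\circ$ denote value off the rim.

**Lemma 6.** *We have*
$$\frac1\ell\sum_{r<\ell}z_r\le\sum_{\substack{b\text{ light, in a}\\ \text{sparse cell}}}u(b)+\frac1S\sum_{C\text{ dense}}\mathbb E\,\mathrm{val}^\circ(W'_C)+O(\sigma M).$$

*Proof.* By (4), we may replace the left side by the average of $z_r$ over $[t_0,t_0+S)$.

*Sparse cells.* By (3) and (4), a block contributes at most $\min\{c_0,u(b)\}$, up to errors totalling $2\sigma M$. Since $u(b)\le y(b)$, we can discard the heavy blocks according to the condition that fails.

- If (D1) fails, they lie in the rim. Their total mass is $O(\sigma^2M)$ by Lemma 5.
- Cells failing (D2) have total mass $O(\sigma M)$ by Lemma 5.
- Cells with irregular $Y_C$ have total mass $O(\sigma M)$ by Lemma 5. An overloaded $Y_C$ has $m\le\|Y_C-\bar y|_Q\|_1$, so (4) gives the same bound for those cells.
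- A cell failing (D4) contributes at most $c_0S^d\le\sigma y(C)$.

*Dense cells.* The rims carry $Y$-mass $O(\sigma MS)$ by (D2) and (4). Irregular patterns have value at most $Km$, so by Lemma 5 they contribute $O(\sigma MS)$ in total.

A cube $Q$ contains at most $m/\eta$ unit cubes over heavy blocks. On these, an overloaded pattern $W$ has value at most $c_0m/\eta\le\sigma\|W\|_1$. These amounts total at most $\sigma MS$ in expectation.

It remains to bound the value of overloaded patterns on light blocks. Blocks with $y(b)\in[\eta_{i+1},\eta_i)$ have total mass at most $\sigma M$. The other light blocks of a dense cell have mass at most $S^d\eta_{i+1}\le\sigma\eta\le\sigma y(C)$. By (3) and (4), all these blocks contribute $O(\sigma MS)$. □

### 5.3. Solution Quality

Fix a dense cell; integrals are over its cube $Q$. Call a signed flow $W$ on $Q$, with velocity $\mathbf v$, *uniform* if it is conserved as in Definition 3, has $\|W\|_1\le Km$, and satisfies
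$$\Big|\sum_eW(e)\,\mathbf h(e^-)\cdot(e^+-e^-)-\int\mathbf h\cdot\mathbf v\,d\nu\Big|\le\zeta m\tag{7}$$
for all vector fields $\mathbf h$ with $|\mathbf h|\le1$ and Lipschitz constant at most $1/S$.

Regular patterns and $Y_C$ are uniform. Indeed, freezing $\mathbf h$ on each cube of side $S/k$ costs at most $2(d+1)Km/k\le\zeta m/2$, and regularity bounds the rest. Convex combinations and half-differences of uniform flows are also uniform.

A *test function* is a smooth $\psi$ that vanishes within $\sigma^2S$ of the complement of $Q$. Let $[\psi]$ be the maximum, over $n\le2$, of $S^n$ times the largest magnitude of a partial derivative of order $n$.

**Lemma 7.** *Let $W$ be uniform with velocity $\mathbf v$, let $\psi$ be a test function, and let $\varphi$ be 1-Lipschitz with $|\varphi|\le S$ on $Q$. Then*
$$\langle\psi W,\varphi\rangle=-\int\varphi\,\partial_{\mathbf v}\psi\,d\nu+O([\psi]\zeta m).\tag{8}$$
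*Moreover, for $\mathbf u\in\{\mathbf v,\mathbf e\}$,*
$$\Big|\int\varphi\,\partial_{\mathbf u}\psi\,d\nu\Big|\le Km\sup|\psi|+O([\psi]\zeta m).\tag{9}$$

*Proof.* Conservation gives $\langle W,\psi\varphi\rangle=0$. Hence
$$\langle\psi W,\varphi\rangle=-\sum_eW(e)\,\varphi(e^+)\big(\psi(e^+)-\psi(e^-)\big).$$
By Taylor's theorem, the factor after $W(e)$ equals $\varphi(e^-)\nabla\psi(e^-)\cdot(e^+-e^-)+O([\psi]/S)$. The errors sum to $O([\psi]\zeta m)$, because $K/S\le\zeta$. The field $\varphi\nabla\psi$ has size $O([\psi])$ and Lipschitz constant $O([\psi]/S)$, so (7) yields (8).

For $\mathbf u=\mathbf v$, (9) follows from (8) and $|\langle\psi W,\varphi\rangle|\le\|\psi W\|_1$. For $\mathbf u=\mathbf e$, integrate by parts in time. □

Adding a constant to $\varphi$ does not change $\langle Z,\varphi\rangle$. We may therefore always assume $|\varphi|\le S$ when bounding $\|Z\|_*$ on $Q$.

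We now show that the stripes keep the value of the patterns while nearly conserving agents.

**Lemma 8.** *In a moving cell, (6) can be satisfied, $\|F_C-Y_C\|_*=O(\sigma m)$, and*
$$\mathbb E\,\mathrm{val}(F_C)\ge\mathbb E\,\mathrm{val}^\circ(W'_C)-O(\sigma m).$$

*Proof.* *Directions.* Let $\mathbf e'$ and $\mathbf v'$ be the orthogonal projections of $\mathbf e$ and $\mathbf v^*$ onto $\mathbf v_i^\perp$. If $\|\mathbf e'\|_2\ge\sigma^3/(2\|\mathbf v^*\|_2)$, take $\mathbf u_i=\mathbf e$ and $\xi_i=\mathbf e'/\|\mathbf e'\|_2^2$. This covers the case $\mathbf v_i=0$.

Otherwise, the unit vector along $\mathbf v_i$ has spatial part of length $\|\mathbf e'\|_2$. The projection thus changes each spatial coordinate of $\mathbf v^*$ by less than $\sigma^3/2$. Hence $\|\mathbf v'\|_2\ge\sigma^3/2$, and we take $\mathbf u_i=\mathbf v^*$ and $\xi_i=\mathbf v'/\|\mathbf v'\|_2^2$.

*Conservation.* Since $\overline W_i=\hat p_iW_i+(1-\hat p_i)\overline W_{i+1}$, telescoping gives
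$$F_C-Y_C=\chi\big(\overline W_1-\mathbb EW'_C\big)+2\sum_{i<N}\chi_i\,(h_i-\hat p_i)\,D_i,\qquad\chi_i=\chi\Pi_i .$$
Half of $\overline W_1-\mathbb EW'_C$ is uniform with velocity zero. By (8), the first term has seminorm $O([\chi]\zeta m)=O(\sigma m)$.

For term $i$, put $\psi=\chi_i(h_i-\hat p_i)$. The function $\hat h_i-\hat p_i$ has mean zero, so it has a periodic antiderivative $U$ with $|U|\le1$. Evaluating $U$ at $\lambda_i\xi_i\cdot x/S+s_i$, define the test function
$$\psi'=(S/\lambda_i)\,U\,\partial_{\mathbf v_i}\chi_i .$$
By (6), the stripes are constant along $\mathbf v_i$, and
$$\partial_{\mathbf v_i}\psi=(h_i-\hat p_i)\,\partial_{\mathbf v_i}\chi_i=\partial_{\mathbf u_i}\psi'-(S/\lambda_i)\,U\,\partial_{\mathbf u_i}\partial_{\mathbf v_i}\chi_i .$$
Apply (8) to $\psi D_i$. Then apply (9) to $\psi'$, which is allowed because $\mathbf u_i$ is either $\mathbf e$ or the velocity of a uniform flow. Since $\sup|\psi'|=O(K[\chi_i]/\lambda_i)$, we obtain
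$$\|\psi D_i\|_*=O\big(K^2[\chi_i]/\lambda_i+([\psi]+[\psi'])\zeta\big)\,m.$$
The bound on $[\chi_i]$ depends only on $d,\sigma,K$ and $\lambda_1,\dots,\lambda_{i-1}$. We can therefore take $\lambda_i\ge K^2[\chi_i]/\sigma$. The bounds on $[\psi]$ and $[\psi']$ depend in addition only on $\lambda_i$, so the later choice of $\zeta$ makes the whole expression $O(\sigma m)$.

*Value.* On a unit cube, the argument of $\hat h_i$ varies by at most $\sigma/K$. So $h_i$ is identically 1 there with probability at least $\hat p_i-O(\sigma/K)$. It is identically 0 with probability at least $1-\hat p_i-O(\sigma/K)$.

By independence, $\widetilde W=W_i$ on that unit cube with probability at least $p_i-O(\sigma/K)$, through events that are disjoint for different $i$. Off the rim, (5) then gives $F_C\ge W_i$. Summing over unit cubes and using $\mathrm{val}(W_i)\le Km$ proves the claim. □

The walkers also cross the moving cells, where their arcs are discarded. The next lemma will ensure that the discarded traffic is close to its mean.

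**Lemma 9.** *For any given constant $A$, the constants $\lambda$ and $\zeta$ can be chosen so that every moving cell has $y(C)\ge A$.*

*Proof.* Suppose $y(C)<A$. Let $j$ be a spatial coordinate with $|\mathbf v^*_j|\ge\sigma^3$, and let $c$ be coordinate $j$ of a point in the block from (D1). Fix a smooth non-decreasing $h_0:\mathbb R\to[0,1]$ with bounded derivatives and $h_0'\ge1/4$ on $[-1,1]$. Put $h(x)=h_0(\lambda(x_j-c)/S)$.

Apply (8) with $\psi=\chi h$ and the constant function $\varphi=S$. The left side is zero, so
$$\sigma^3S\int\chi\,\partial_jh\,d\nu=O\big(K[\chi]+[\chi h]\zeta\big)\,m .$$
The integrand is non-negative. Over the heavy block and off the rim, it is at least $\lambda/(4S)$. That set has measure at least $\eta S/2\ge\eta m/(2A)$. Hence
$$\sigma^3\lambda\eta/(8A)=O(K[\chi]+[\chi h]\zeta).$$
Taking $\lambda$ large and then $\zeta$ small gives a contradiction. □

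**Lemma 10.** *The restriction of $F-\bar y$ to the still cells has expected seminorm $\|\cdot\|_*$ at most $O(\sigma M\ell)$.*

*Proof.* Let $W$ be $Y_C$ or an outcome of $W'_C$. The time coordinate of its velocity is $\|W\|_1/m$. In (8) with $\psi=\chi$, the spatial coordinates contribute $O(S\cdot\sigma^3\cdot(\sigma^2S)^{-1}m)=O(\sigma m)$. Integrating the time term by parts and using (D2) gives, for every 1-Lipschitz $\varphi$,
$$\langle\chi W,\varphi\rangle=\frac{\|W\|_1}{m}\int\partial_{\mathbf e}\varphi\,d\nu+O(\sigma)(m+\|W\|_1).\tag{10}$$

Let $Z_C$ be $\chi\widetilde W$ repeated throughout the epoch. The same sample is used in every slab, so the integrals in (10) telescope. With $w=\sigma\ell$, we get
$$\|Z_C\|_{[w]}=O(\sigma\ell/S)\big(m+\|\widetilde W\|_1\big).$$
The expectations sum to $O(\sigma M\ell)$.

Also $\|Z_C\|_1\le Ky(C)\ell$, so by (D4) the sum $\sum_C\|Z_C\|_1^2$ is at most a constant times $M\ell^2$. All arcs lie in a cube whose side is a constant times $w$. The last term of Lemma 4 is thus at most a constant times $\ell\sqrt M$, which is at most $\sigma M\ell$ for $M\ge M_0$.

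On a still cell, $F$ is $Z_C-\mathbb EZ_C$ plus the repeated $Y_C$. By (4), the repeated flows $Y_C$ differ from $\bar y$ by a total of at most $2\sigma M\ell$ in $\|\cdot\|_1$. □

**Lemma 11.** *The restriction of $F-\bar y$ to the sparse cells has expected seminorm $\|\cdot\|_*$ at most $O(\sigma M\ell)$. Each light block $b$ of a sparse cell has expected value at least $(1-\sigma)u(b)$ per round.*

*Proof.* *The jumps are cheap.* Let $\varphi$ depend only on space and be 1-Lipschitz for $\min\{|u-v|,2w\}$. We may assume $|\varphi|\le w$. The end points of $y$ are distributed as the starting points of $Y_1$. Hence $|\langle y,\varphi\rangle|\le2wM/\Lambda\le\sigma M$.

In a still cell, the integral in (10) vanishes for this $\varphi$, and
$$\|\bar y|_Q-\chi Y_C\|_1\le\sigma m+\|\bar y|_Q-Y_C\|_1 .$$
Sum over still cells, use (4), and divide by $S$. This gives $|\langle y-y',\varphi\rangle|=O(\sigma M)$. By duality, the transport costs $O(\sigma M)$. The walkers' jumps therefore have expected total cost $O(\sigma M\ell)$.

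*The total flow is close to its mean.* Let $Z_i$ be the flow of walker $i$. By telescoping, $\|Z_i\|_{[w]}$ is at most $2w$ plus the cost of its jumps. Also $\|Z_i\|_1\le\ell$. For $M\ge M_0$, Lemma 4 gives
$$\mathbb E\|F^\circ-\mathbb EF^\circ\|_*=O(\sigma M\ell).\tag{11}$$

*The moving cells can be removed.* Let $Q$ now be any slab of a moving cell, with $\chi$ translated to it. By (D2),
$$\mathbb E\|(1-\chi)(F^\circ-\bar y)|_Q\|_1\le2\sigma m.$$
For the remaining part, put $w'=\sigma^3S\le w$. Let $\varphi$ be 1-Lipschitz with $|\varphi|\le w'$. Then
$$\langle\chi Z_i,\varphi\rangle=\langle Z_i,\chi\varphi\rangle-\sum_eZ_i(e)\varphi(e^+)\big(\chi(e^+)-\chi(e^-)\big).$$
The last sum is $O(\sigma)\|Z_i|_Q\|_1$. The function $\chi\varphi$ is $O(1)$-Lipschitz and bounded by $w$, and it vanishes outside the interior of $Q$. By telescoping, the first term is $O(1)$ times the cost of the walker's jumps with an end in $Q$.

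Apply Lemma 4 to the flows $\chi Z_i$, with $w'$ and $\Gamma=2/\sigma^3$. Since $\|\chi Z_i\|_1\le S$, its last term is at most
$$N_\Gamma\sqrt{Sm}=N_\Gamma\,m/\sqrt{y(C)}.$$
This is at most $\sigma m$, by Lemma 9 with $A=(N_\Gamma/\sigma)^2$.

Each jump has ends in at most two cubes $Q$. Summing over all of them gives $\sum_Q\mathbb E\|(F^\circ-\bar y)|_Q\|_*=O(\sigma M\ell)$. Together with (11), this proves the first claim.

*Value.* In a given round, each walker uses a subpatrol $a$ of $b$ with probability $y(a)/M$. Independently, some other walker uses $b$ with probability at most $y(b)<\sigma$. Counting only the outcomes with exactly one walker in $b$ gives $(1-\sigma)u(b)$. □

### 5.4. Computational Complexity and the Main Result

The horizon $T$ is at most a constant times $|V|$, whatever $\gamma$ is. The linear program has polynomially many cubes, each with at most $(M+1)^{c_0L^{d+1}}$ patterns. The dynamic program for a small group has at most $R|V|^{M_0}$ states.

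The remaining steps are linear algebra, sampling and minimum-cost flow computations. The smooth functions need only three continuous derivatives, so they may be piecewise polynomial. The phases may be drawn from a grid of spacing at most $\sigma/K$ without changing Lemma 8.

**Theorem 1.** *Fix $d$, $\kappa$, $\delta(\cdot)$ and $\varepsilon>0$. On instances with Properties 1–4, for any $M$, any starting vertices and any $\gamma\in(0,1]$, a randomised algorithm computes an eventually periodic patrol $P$ with*
$$\mathbb E\,\mathrm{Val}(P)\ge\mathrm{OPT}-\varepsilon M .$$
*Its running time is polynomial in $|V|$, $M$ and the encoding length of the input numbers and oracle answers.*

*Proof.* Groups with $T<T_0$ are solved exactly, and those with $M<M_0$ perform a best plan. For the others, Lemmas 8, 10 and 11, together with (4), give $\mathbb E\|F-Y\|_*=O(\sigma M\ell)$ on each epoch.

In still cells, (5) gives $\mathbb E\,\mathrm{val}(F_C)\ge\mathbb E\,\mathrm{val}^\circ(W'_C)$. Combining this with Lemmas 6, 8 and 11 gives, on each epoch,
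$$\mathbb E\,\mathrm{val}(F)\ge\sum_rz_r-O(\sigma M\ell).$$

Replace each weight $\pi_r$ by the last weight of its epoch. The weights are non-increasing, so this costs at most $M\ell$ in total. The leftover rounds cost at most the same. By Lemma 2, the expected score of $F$ is at least the best score minus $O(\sigma MR)$.

Omitting an arc lowers the score by at most 1. By Lemma 3, Repair therefore loses $O(\beta\sigma MR)=O(\varepsilon MR)$ in expectation. Lemma 1 now gives a total loss of $O(\varepsilon M)$, and rescaling $\varepsilon$ completes the proof. □

**Corollary 1.** *In addition, fix $\alpha\in(0,1]$. Suppose that, at some time $t^*$ with $\gamma^{t^*}\ge\alpha$, the agents can occupy $M$ distinct vertices where a single observation is worth at least $\alpha$. Then expected value $(1-\varepsilon)\mathrm{OPT}$ is achievable in polynomial time.*

*Proof.* Let $\delta'=\delta(\alpha/4)$. Distinct vertices are at least 1 apart. We can therefore greedily select $M'\ge M/(2\delta')^d$ of the given vertices that are pairwise $\delta'$ apart.

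Let the agents stay at their vertices, and count only the selected ones at times $t^*+n\delta'$ for $n\ge0$. Applying (1) twice shows that any $j$ of these times yield value at least $j\alpha M'/2$. By Definition 2,
$$\mathrm{OPT}\ge\gamma^{t^*}\alpha M'/(2\delta')\ge\alpha^2M/(2\delta')^{d+1}.$$
Apply Theorem 1 with accuracy $\varepsilon\alpha^2/(2\delta')^{d+1}$. □

The hypothesis holds with $t^*=0$ when the agents start at distinct vertices worth at least $\alpha$. For $\gamma=1$, it holds from any starting positions, provided $M$ such vertices exist.

## 6. Limits of Further Extensions

We use two known results. Maximum coverage is NP-hard to approximate within any fixed ratio above $1-1/e$ (Feige, 1998). Maximum independent set in cubic graphs is NP-hard to approximate within some fixed ratio below 1 (Alimonti and Kann, 2000).

**Theorem 2.** *Assume NP ≠ RP. Consider randomised polynomial-time algorithms that output an explicit eventually periodic patrol.*

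*(a) If Property 4(a) is removed from the hypotheses of Corollary 1, no such algorithm has a fixed expected ratio above $1-1/e$, even on paths.*

*(b) If the first inequality of Property 1 is removed instead, some fixed expected ratio below 1 is unattainable, even on subtrees of the grid $\mathbb Z^3$.*

*Both statements hold for submodular $f$.*

*Proof.* In both constructions, vertices see weighted targets, and $f$ adds up the weight seen at each time step. Such a function is submodular and stationary, and satisfies Property 4(b) with no slack.

(a) Take an instance of covering with $M$ sets. Build a path with one vertex for each set and $M$ further vertices carrying copies of a largest set. The agents start on these copies. Give all elements equal weight, so that a largest set is worth 1, and let $\gamma=1$. Then $\mathrm{OPT}$ is the maximum coverage. Every output patrol contains a step whose coverage is at least its value, so a better ratio would carry over to maximum coverage.

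(b) Take a cubic graph with $n$ vertices and independence number $\iota\ge n/4$. Give each vertex a *site* of five consecutive lattice points on the first axis. Three are *ports*, one for each incident edge. The other two are *posts*, joined by a grid edge.

A site has three targets of weight $1/3$ and one of weight $1/6$. Each port sees its own target of weight $1/3$. The first post sees all three of these, and the second post sees the remaining target. Thus Property 4(a) holds with $\delta=5$.

If edge number $i\ge1$ has ports at coordinates $x$ and $x'$, join them by straight segments through $(x,0,i)$, $(x,1,i)$, $(x',1,i)$ and $(x',0,i)$. These paths are disjoint. Start one agent at a port of each path, and one at each first post. Connect each starting point straight down to the line $\{(x,0,-n^3)\}$, and include the segment of that line joining these connections. The result is a tree, and the hypothesis of Corollary 1 on the agents holds with $\alpha=1/3$.

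Before time $n^3$, an agent can reach only its own ports or posts. A site then yields at most $7/6$, and it yields more than 1 only if all three ports are occupied. The sites where this happens form an independent set. Conversely, the team can sustain value $n+\iota/6$ after $O(n)$ steps.

Let $\gamma=1-n^{-2}$. Then $\mathrm{OPT}\ge n+\iota/6-O(1)$, and times from $n^3$ onwards contribute $O(1)$. A patrol of value $(1-\varepsilon)\mathrm{OPT}$ therefore exhibits an independent set of size $\iota-O(\varepsilon n)-O(1)$ before time $n^3$. Ratios arbitrarily close to 1 would thus carry over to independent set.

In both parts, independent repetition turns the expected guarantee into one that holds with high probability, at an arbitrarily small loss. □

## 7. Conclusions and Future Work

For stationary phenomena with a fixed rate of locality, on graphs of bounded stretch, the unrestricted patrolling optimum can be approached in time polynomial in the team size. The error is additive in general, and multiplicative when the team can spread to valuable vertices in time. The central step is to realise a distribution over local patterns as stripes whose interfaces nearly conserve agents.

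Three questions remain. Can the degree of the polynomial be made independent of $\varepsilon$? Does the multiplicative guarantee extend to very large teams leaving a single base? Can planarity replace bounded stretch, when locality is measured in graph distance?
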